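# Metainduction over Infinitely Many Prediction Methods with Few Consultations per Round

Claude

*Autonomous unpublished manuscript*

Schurz showed that an agent who monitors a whole infinite pool of methods can be access optimal if the number of predictive equivalence classes grows sublinearly. This article determines how much of that result survives when the agent is told of each new class but may consult only $b$ classes per round. The world may react to her past choices but cannot foresee her present one. (i) The minimax regret for $n$ rounds and $m\ge2$ classes has order $\min\{n,\sqrt{nm(1+(\ln m)^2/b)}\}$. (ii) It is asymptotic to $\ln m\cdot\sqrt{nm/(8b)}$ when $m\to\infty$, $b=o(\ln^2m)$, and $m\ln^2m=o(bn)$. (iii) For constant $b$ and a known nondecreasing bound $m(n)$ on the number of classes, almost sure access optimality is attainable if and only if $m(n)=o(n/\ln^2n)$.

**1. Introduction.** A metainductivist bases her predictions on the track records of other prediction methods. She is *access optimal* if her long-run success rate is at least that of the best of them. Schurz (2008) used the attainability of this goal for finite pools of methods to answer Hume. Arnold (2010) and Sterkenburg (2019) objected to the finiteness of the pool.

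The reply of Schurz (2021) has two strands. According to his section 2, a real agent can monitor only a bounded number of methods at once, so she should set some aside and return to them from time to time. According to his theorem 6, optimality extends to infinite pools whose members fall into $o(n)$ classes of identical prediction histories by round $n$. That theorem is proved for an agent who monitors everything, an assumption that Schurz himself calls counterfactual. This article asks how far the assumption can be weakened.

For an agent who consults a constant number of classes per round, the threshold turns out to be $n/\ln^2n$. Order $\ln^2n$ consultations per round are necessary and sufficient to recover Schurz's whole sublinear range. These statements assume that the agent knows the growth bound, is notified of new classes, can randomize privately, and has a budget that grows regularly (theorem 4).

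The closest earlier work is that of Gofer et al. (2013), who introduced splitting classes into learning theory under the name *branching experts*. With full information, the regret for $m$ classes has order $\sqrt{nm}$. They also give an algorithm for bandit feedback, which corresponds to $b=1$. Seldin et al. (2014) studied $b$ consultations per round for a fixed pool and obtained an upper bound of order $\sqrt{nm\ln m/b}$. For a fixed pool and $b=1$, Bacchiocchi, Cesari, and Colomboni (2026) showed that an adaptive adversary can force regret of order $\sqrt{nm\ln m}$ with constant probability. I borrow two devices from their proof: an arm loses its advantage once it has been played too often, and instances that differ by one favorable arm are compared.

To my knowledge, the minimax rate for branching experts against adaptive adversaries has not been determined before, even for $b=1$. For large $m$ and long games it is
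$$(1+o(1))\,\ln m\cdot\sqrt{nm/8}$$
in that case, which exceeds the rates for branching alone and for limited consultation alone. Informally, the reason is that classes come in about $\ln m$ scales of age, and each class must be checked about $\ln m$ times at each scale before a hidden success can be excluded.

Section 2 defines the games. Section 3 proves the lower bound, and section 4 gives a matching strategy. Section 5 derives the minimax regret and the threshold of access optimality.

**2. Prediction Games with Bounded Access.** A prediction earns a score in $[0,1]$, namely one minus its loss. The total score of $P$ after $n$ rounds is $\mathrm{Suc}_n(P)$. The *regret* of the metainductivist MI against a pool $\mathcal P$ is
$$\mathrm{Reg}_n=\max_{P\in\mathcal P}\mathrm{Suc}_n(P)-\mathrm{Suc}_n(\mathrm{MI}).$$
I call MI access optimal in a world if $\limsup_n \mathrm{Reg}_n/n\le0$ almost surely.

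> **Definition 1** (game with $b$ consultations). Initially the infinite pool forms one class, numbered 1. Each round has four steps.
>
> 1.1. The world may split classes. One part of a split class keeps its number, and the other parts receive the next free numbers. MI is told the new numbers and their parents.
>
> 1.2. The world secretly fixes the event and one prediction for each class.
>
> 1.3. MI chooses at most $b$ classes, sees their predictions, and makes her own.
>
> 1.4. The event is revealed.

A new class inherits the true record of its parent. The world may randomize, and it may use everything that happened in earlier rounds, including which classes were consulted. In particular, it may contain deceivers. MI's random numbers are hidden from it, which is the analogue of Schurz's probabilistic independence assumption.

Some such assumption is unavoidable. Suppose that there are $b+1$ classes, that the events are fair coin tosses, and that the world foresees MI's choice. It lets the consulted classes predict 0 and the others predict correctly. MI's expected success rate is then $1/2$, while that of some class is at least $1/2+1/(2b+2)$.

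Let $R(n,m,b)$ be the minimax value of $\mathbb E\,\mathrm{Reg}_n$ for games with at most $m$ classes, binary events, and the natural loss $|\mathrm{pred}-e|$. MI knows $n$, $m$, and $b$, and she may predict any number in $[0,1]$. The lower bounds below use binary predictions by the classes. The upper bound holds for arbitrary events and losses in $[0,1]$, since its strategy just copies a consulted class and uses only the scores of consulted classes. For $b=1$, both bounds therefore apply to bandits with branching arms.

The following bound is essentially known (Gofer et al. 2013). It is a slowed-down form of Arnold's example.

> **Lemma 1.** For $m\ge2$ and every $b$, $R(n,m,b)\ge\sqrt{n\min\{m-1,n\}/24}$.

*Proof.* Let the events be fair coin tosses. Form $k=\min\{m-1,n\}$ blocks of $s=\lfloor n/k\rfloor$ rounds. At the start of each block a leading class splits. The new class predicts 1 throughout the block, and all others predict 0. In leftover rounds all predict 0. MI's expected success is $n/2$. In each block the leading score grows by at least $s/2+|S|/2$, where $S$ is a sum of $s$ random signs. Hölder's inequality and $\mathbb ES^4\le3s^2$ give $\mathbb E|S|\ge\sqrt{s/3}$. The claim follows from $s\ge n/(2k)$. QED

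From now on I abbreviate
$$L=\ln m,\qquad \rho=L\sqrt{\frac{nm}{8b}}.$$
The parameter $\varepsilon\le1/10$ is the reciprocal of a positive integer. Constants in $O(\cdot)$ are absolute, while $C_\varepsilon$ and $m_\varepsilon$ depend only on $\varepsilon$. In sections 3 and 4, $o(\cdot)$ refers to $m\to\infty$ with $\varepsilon$ fixed, uniformly in all other parameters and in MI's strategy.

**3. A Lower Bound from Deceivers of All Ages.** In the world constructed here, classes appear at a constant rate. A few of them have an edge over chance that grows with their age and disappears if they are inspected too closely. A deceiver that escapes inspection can pass on its gain to later classes.

The difficulty is that parents are announced. If gains were always collected at the same age, MI would learn that age and concentrate her consultations on it. The world therefore draws the age at random after the relevant consultations have been made.

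Put $\tau=\lfloor n/m\rfloor-1$ and $\delta=L/\sqrt{8b\tau}$. The sets of *life spans* and *strengths* are
$$\mathcal K=\{\lceil e^{\varepsilon j}\rceil: j\in\mathbb N,\ \varepsilon L\le\varepsilon j\le(1-\varepsilon)L\},\qquad \mathcal A=\{\varepsilon,2\varepsilon,\dots,2\}.$$
For $k\in\mathcal K$ let
$$\kappa_k=\tfrac12(1-4\varepsilon)\ln k,\qquad h_k=\lceil\varepsilon k\rceil,\qquad \ell_k=k+h_k-1,\qquad \beta_k=\frac{(1-\varepsilon)\kappa_k}{\sum_{k'\in\mathcal K}\kappa_{k'}}.$$
In addition let $\ell_0=1$ and $\beta_0=\varepsilon$, so that the $\beta$'s sum to 1.

> **Definition 2** (the deceiving world).
>
> 2.1. *Periods.* The events are independent fair coin tosses. There are $m$ periods, each consisting of an opening round and $\tau$ *ordinary* rounds. In the opening round of period $t\ge2$, class $t$ splits off and predicts 1, while all others predict 0. In the very first round and in leftover rounds, all predict 0. In an ordinary round, a class with *edge* $d$ copies the event with probability $2d$ and otherwise tosses its own coin, independently of the other classes. The *age* of class $c$ in period $t$ is $t-c+1$.
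>
> 2.2. *Types.* Independently, each class receives at most one secret type. Type $(k,A)\in\mathcal K\times\mathcal A$ has probability $k^{-\varepsilon}$. At age $a\le k$, a class of this type has edge $2A\delta a/k$, provided that its squared edges in the earlier ordinary rounds in which it was consulted sum to at most $\kappa_k$. All other edges are 0.
>
> 2.3. *Survivors.* Let $N_c(a)$ be the number of ordinary rounds in which $c$ is consulted at age $a$. For every class $c$ and every $k\in\mathcal K$ put
> $$u_{c,k}=\frac{4\delta^2}{\kappa_k}\sum_{a\le k}(a/k)^2N_c(a).$$
> Class $c$ is a *$(k,A)$-survivor* if it has type $(k,A)$ and $A^2u_{c,k}\le1$. For $\ell_k\le t\le m$, let $C_{t,k}=\{t-\ell_k+1,\dots,t-k+1\}$, a set of $h_k$ classes. Let $A_{t,k}$ be the largest $A$ for which $C_{t,k}$ contains a $(k,A)$-survivor. The first such survivor is the *champion* of $(t,k)$. If there is none, or if $t<\ell_k$, put $A_{t,k}=0$.
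>
> 2.4. *Parents.* The world maintains a *favorite*, initially class 1, and a *credit* $Y_t$, with $Y_t=0$ for $t\le0$. Each new class splits off from the current favorite. At the end of period $t$ the world independently draws $K_t\in\{0\}\cup\mathcal K$, with $\mathbb P(K_t=k)$ proportional to $\beta_k/\ell_k$. Suppose that $K_t=k\ne0$, that $(t,k)$ has champion $c$, and that
> $$Y_{c-1}+\delta\tau kA_{t,k}>Y_{t-1}.$$
> Then $c$ becomes the favorite, and $Y_t$ is the left-hand side. Otherwise the favorite stays, and $Y_t=Y_{t-1}$.

As in Arnold's example, each split divides an infinite class into two infinite parts. The opening rounds ensure that the numbered classes are exactly the predictive equivalence classes. The probability that a given class has a type is at most $C_\varepsilon Lm^{-\varepsilon^2}=o(1)$, so the type distribution is well defined for large $m$.

> **Theorem 1** (lower bound). Suppose that $m\ge m_\varepsilon$, $b\le L^2$, and $n\ge C_\varepsilon mL^2/b$. In the world of definition 2, every strategy with $b$ consultations per round satisfies
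> $$\mathbb E\,\mathrm{Reg}_n\ge(1-O(\varepsilon))\rho.$$

*Proof.* Choose $C_\varepsilon$ so large that $\tau\ge(1-\varepsilon)n/m$ and $\delta\le\varepsilon/16$. Then all edges are at most $\varepsilon/4$, and
$$\delta\tau m\ge(1-\varepsilon)\rho,\qquad \rho\ge\sqrt{nm/8}.\tag{1}$$

*Step 1: Where classes are lightly inspected, there are survivors.* Fix $k\in\mathcal K$, $\ell_k\le t\le m$, and $A\in\mathcal A$. Write $C=C_{t,k}$ and $h=h_k$. Let $F$ be the event that $C$ contains no $(k,A)$-survivor. I claim that
$$\frac1h\sum_{c\in C}\mathbb P(F\text{ and }A^2u_{c,k}\le1)=o(1).\tag{2}$$

Let $H$ be the event that $K_s\ne k$ for all $t-h<s<t$. Since $\beta_0/\ell_0=\varepsilon$, we have $\mathbb P(K_s=k)\le\beta_k/(\varepsilon k)$. Hence $H$ fails with probability at most $\beta_k=o(1)$.

Fix $c\in C$. Let $\omega$ consist of MI's random numbers, her observations through period $t$, the draws $K_1,\dots,K_{t-1}$, and the types of all classes other than $c$. Compare the law of $\omega$ given that $c$ has type $(k,A)$ with its law given that $c$ has no type.

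On $H$, there is no $s<t$ with both $K_s=k$ and $c\in C_{s,k}$. Under neither hypothesis can $c$ be a champion for another life span. Thus, on $H$, the announced parents are the same functions of the other data under both hypotheses. The same holds for the edges of the other classes. Unconsulted predictions influence nothing in $\omega$. The likelihood ratio on $H$ is therefore
$$\Lambda_c=\prod(1+2d\xi).$$
The product runs over the ordinary rounds through period $t$ in which $c$ is consulted. Here $d$ is the edge that $c$ would have if its type were $(k,A)$, and $\xi=\pm1$ records whether $c$ is right or wrong. Each $d$ is determined by the observed past, and $\sum d^2\le\kappa_k+1$.

For $|y|\le\varepsilon/2$ we have $\ln(1+y)\ge y-(1+\varepsilon)y^2/2$. Consequently,
$$\ln\Lambda_c\ge\sum2d\xi-(1-3\varepsilon)\ln k-4.$$
If $c$ has no type, $\sum2d\xi$ is a martingale sum with variance at most $4(\kappa_k+1)$. By Chebyshev's inequality, $\Lambda_c\ge k^{-1+2\varepsilon}$ then holds with probability $1-o(1)$.

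Let $H_c$ be the event that $H$ holds, $A^2u_{c,k}\le1$, $\Lambda_c\ge k^{-1+2\varepsilon}$, and $C\setminus\{c\}$ contains no $(k,A)$-survivor. This event is determined by $\omega$, so
$$\begin{aligned}
\mathbb P(c\text{ is the only }(k,A)\text{-survivor in }C)
&\ge k^{-\varepsilon}\,\mathbb P(H_c\mid c\text{ has type }(k,A))\\
&\ge k^{-1+\varepsilon}\,\mathbb P(H_c\mid c\text{ has no type}).
\end{aligned}$$
The events on the left are disjoint for different $c$. Hence
$$\sum_{c\in C}\mathbb P(H_c\mid c\text{ has no type})\le k^{1-\varepsilon}=o(h).$$
Outside an event of probability $o(1)$, the event in (2) implies that $H_c$ holds and that $c$ has no type. This proves (2).

*Step 2: The strength of the champion.* The largest $A\in\mathcal A\cup\{0\}$ with $A^2u\le1$ is at least
$$\min\{2,u^{-1/2}\}-\varepsilon\ \ge\ \tfrac32-\tfrac u2-\varepsilon.$$
Draw $c$ uniformly from $C_{t,k}$ and apply (2) to each of the $2/\varepsilon$ strengths. With probability $1-o(1)$, $A_{t,k}$ is at least the largest $A\in\mathcal A\cup\{0\}$ with $A^2u_{c,k}\le1$. Since all strengths lie in $[0,2]$,
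$$\mathbb EA_{t,k}\ge\tfrac32-\varepsilon-o(1)-\frac1{2h_k}\sum_{c\in C_{t,k}}\mathbb Eu_{c,k}.$$
Each class belongs to $C_{t,k}$ for at most $h_k$ values of $t$, and $\ell_k=o(m)$. Summing over $t$ gives
$$\sum_{t\le m}\mathbb EA_{t,k}\ge\left(\tfrac32-\varepsilon-o(1)\right)m-\frac12\sum_{c\le m}\mathbb Eu_{c,k}.\tag{3}$$

*Step 3: MI cannot inspect all life spans closely.* Consecutive life spans have ratio $e^\varepsilon(1+o(1))$. For large $m$ and every age $a$, it follows that
$$\sum_{k\in\mathcal K,\,k\ge a}(a/k)^2\le\frac{1+O(\varepsilon)}{2\varepsilon},\qquad \sum_{k\in\mathcal K}\kappa_k=(1+O(\varepsilon))\frac{L^2}{4\varepsilon}.$$
MI makes at most $b\tau m$ consultations in ordinary rounds. Therefore
$$\sum_{k\in\mathcal K}\beta_k\sum_cu_{c,k}\le(1+O(\varepsilon))\frac{8\delta^2b\tau m}{L^2}=(1+O(\varepsilon))m.\tag{4}$$

*Step 4: The gains accumulate.* The credit never decreases, and a champion $c$ of $(t,k)$ satisfies $c-1\ge t-\ell_k$. So whenever $K_t=k$,
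$$Y_t\ge Y_{t-\ell_k}+\delta\tau kA_{t,k},$$
where the last term is read as 0 for $k=0$. The draw $K_t$ is independent of the earlier credits and of all $A_{t,k}$. Writing $y_t=\mathbb EY_t$, we obtain
$$\sum_{k\in\{0\}\cup\mathcal K}\frac{\beta_k}{\ell_k}(y_t-y_{t-\ell_k})\ge\delta\tau\sum_{k\in\mathcal K}\beta_k\frac{k}{\ell_k}\,\mathbb EA_{t,k}.$$
Sum this over $t\le m$, using $\sum_t(y_t-y_{t-\ell})\le\ell y_m$ and $k/\ell_k\ge1/(1+\varepsilon)$. By (3), (4), and (1),
$$y_m\ge\frac{\delta\tau m}{1+\varepsilon}\left(\tfrac32-\tfrac12-O(\varepsilon)\right)\ge(1-O(\varepsilon))\rho.\tag{5}$$

*Step 5: From credit to success.* A $(k,A)$-survivor keeps its edge through age $k$, so its edges sum to at least $\delta\tau kA$. By induction, the edges along the ancestry of the final favorite sum to at least $Y_m$.

A class $c\ne1$ can be a parent only of classes numbered at least $c+m^\varepsilon$. An ancestry thus has at most $2+m^{1-\varepsilon}$ members, and there are at most $M=m^{2+m^{1-\varepsilon}}$ possible ancestries. For each fixed one, follow in every round its youngest existing member. The scores, minus $1/2$ and minus the edges, are martingale differences with ranges of length 1. By Hoeffding's lemma and the usual exponential bound for a maximum, the largest shortfall among these $M$ sums has expectation at most $\sqrt{(n/2)\ln M}=o(\sqrt{nm})$. Hence
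$$\mathbb E\max_P\mathrm{Suc}_n(P)\ge n/2+y_m-o(\sqrt{nm}).\tag{6}$$

*Step 6: MI gains almost nothing.* Given that no consulted class copies the event, MI's expected score in a round is $1/2$. Her expected score therefore exceeds $1/2$ by at most the sum of the edges of the consulted classes. She makes at most $bn$ consultations, and the squared edges that she meets in any one class sum to at most $L+1$. By Cauchy–Schwarz,
$$\mathbb E\,\mathrm{Suc}_n(\mathrm{MI})-n/2\le\sqrt{bn\cdot C_\varepsilon Lm^{1-\varepsilon^2}(L+1)}=o(\sqrt{nm}).$$
Together with (1), (5), and (6), this proves the theorem. QED

**4. A Matching Strategy: Optimistic Metainduction.** The strategy oMI keeps an estimated record for every class. A new class starts with the best current estimate, so oMI does not need to know its parent. A class that is rarely consulted receives a bonus for the success that it may have had unobserved.

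Several ingredients are standard. Optimistic bonuses go back to Auer et al. (2002), power potentials to Audibert and Bubeck (2010), and the use of sums of regularizers to work such as Bubeck, Cohen, and Li (2018). Confidence boundaries assembled from lines are treated by Howard et al. (2021), and the sampling scheme is Madow's (1949). The specific choice made here is the shape of the bonus. It is just large enough that the uncovered errors of *all* classes have a negligible sum, so it does not matter how the world strings classes together.

Assume $b\le m\le n$ and $L\ge2$. For $0\le j\le J=\lceil\ln(mL)/\varepsilon\rceil$ put
$$\lambda_j=L\sqrt{m/n}\;e^{-\varepsilon j},\qquad z_j=\varepsilon(L+j),\qquad B(V)=\min_j\left(\frac{\lambda_jV}2+\frac{z_j}{\lambda_j}\right).$$
Note that $e^{-1}\le\lambda_J\sqrt{nm}\le1$. Lines $j-1$ and $j$ in the definition of $B$ cross at
$$W_j=\frac{2a_j}{\lambda_j^2},\qquad\text{where } a_j=e^{-\varepsilon}z_{j-1}+\frac{\varepsilon}{e^\varepsilon-1}\le z_j+1.$$
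These points increase with $j$. Put $W_0=0$ and $W_{J+1}=\infty$. If $W_j\le V<W_{j+1}$, line $j$ attains the minimum. In that case I say that $V$ is at *stage* $j$ and write $\lambda(V)=\lambda_j$. Since $\varepsilon J=(1+o(1))L$, summation by parts gives, for large $m$,
$$Q:=\int_0^{W_J}\lambda(V)^2\,dV=2(e^{2\varepsilon}-1)\sum_{j=1}^Ja_j+2a_J\le(2+O(\varepsilon))L^2.\tag{7}$$

To define the weights, let $\alpha=1/L$ and
$$v=100\left(\sqrt{\frac nm\Big(1+\frac Lb\Big)}+\frac{L^2}b\right),\qquad \varphi(p)=v(-p\ln p+p^\alpha-p).$$
For a finite vector $G$ put
$$\Phi(G)=\max_p\sum_i\big(p_iG_i+\varphi(p_i)\big),$$
where $p$ ranges over probability vectors. The maximizer is unique and has positive entries, because $\varphi$ is strictly concave and $\varphi'(0+)=\infty$.

> **Definition 3** (oMI). Each class $i$ has an estimate $G_i$ and an uncertainty $V_i$. Initially $G_1=V_1=0$. A new class starts with the current maximum of the estimates and with uncertainty 0. After the splits of a round, oMI proceeds as follows.
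>
> 3.1. Let $p$ be the maximizer in $\Phi(G)$. Divide a circle of length 1 into arcs of lengths $p_i$, and draw a uniform point $U$ on it. Consult the classes whose arcs contain one of $U,U+1/b,\dots,U+(b-1)/b$. Copy the class whose arc contains $U$. Class $i$ is thus consulted with probability $q_i=\min\{1,bp_i\}$.
>
> 3.2. Call $i$ *neglected* if $q_i<\min\{1,\lambda(V_i)/\varepsilon\}$. Let $x_i$ be its score minus $1/2$. If $i$ is neglected, put $\hat x_i=1/2$. Otherwise put $\hat x_i=x_i/q_i$ if $i$ is consulted, and $\hat x_i=0$ if it is not.
>
> 3.3. Put $\Delta V_i=0$ if $q_i=1$, and otherwise
> $$\Delta V_i=\frac{1+\varepsilon}{4\max\{q_i,\lambda(V_i)/\varepsilon\}}.$$
> The bonus is $\Delta B_i=B(V_i+\Delta V_i)-B(V_i)$. Add $g_i=\hat x_i+\Delta B_i$ to $G_i$, and add $\Delta V_i$ to $V_i$.

> **Theorem 2** (upper bound). Suppose that $m\ge m_\varepsilon$ and $b\le m\le n$. There is a bound
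> $$T=(1+O(\varepsilon))\rho+C_\varepsilon\left(\sqrt{nm}+\rho^2/n\right)$$
> such that, in every game with at most $m$ classes and losses in $[0,1]$, oMI satisfies:
>
> 2.1. $\mathbb E\,\mathrm{Reg}_n\le T$.
>
> 2.2. With probability at least $1-C_\varepsilon m^{-\varepsilon}$, $\mathrm{Reg}_t\le T$ for all $t\le n$.

*Proof.* Let $\mathbb E_t$ denote expectation conditional on everything before the draw of $U$ in round $t$, including the scores fixed by the world for that round. Round indices are otherwise suppressed. Definition 3 implies
$$p_i\Delta V_i\le\frac{1+\varepsilon}{4b},\qquad 0\le\Delta B_i\le\frac{\lambda(V_i)\Delta V_i}{2}\le\frac14.\tag{8}$$

*Step 1: The estimates are optimistic.* Let $E_i(t)$ be the sum of $x_i-\hat x_i$ from the appearance of class $i$ through round $t$. Let $X_i$ be the maximum over $t$ of the positive part of $E_i(t)-B(V_i(t))$, with $X_i=0$ if the class never appears.

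Fix $j$, and consider a round that begins with $V_i$ at stage at most $j$. Put $\xi=x_i-\hat x_i$. If $q_i=1$ or $i$ is neglected, then $\xi\le0$. Otherwise $\mathbb E_t\xi=0$, $\mathbb E_t\xi^2\le1/(4q_i)$, and $|\lambda_j\xi|\le\varepsilon/2$. Since $e^y\le1+y+(1+\varepsilon)y^2/2$ for $|y|\le\varepsilon/2$, in all cases
$$\mathbb E_te^{\lambda_j\xi}\le e^{\lambda_j^2\Delta V_i/2}.$$
Thus $M^j=\exp(\lambda_jE_i-\lambda_j^2V_i/2)$, frozen once the stage exceeds $j$, is a nonnegative supermartingale starting at 1.

Whenever $V_i(t)$ is at stage $j$, we have $E_i(t)-B(V_i(t))=(\ln M^j_t-z_j)/\lambda_j$. By Ville's maximal inequality, the right-hand side ever exceeds $y\ge0$ with probability at most $e^{-z_j-\lambda_jy}$. Integrating over $y$ and summing over stages and classes gives
$$\mathbb E\sum_iX_i\le m\sum_{j=0}^J\frac{e^{-z_j}}{\lambda_j}=\frac{J+1}{L}\,m^{-\varepsilon}\sqrt{nm}\le C_\varepsilon m^{-\varepsilon}\sqrt{nm}.\tag{9}$$

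The history of a method divides into at most $m$ stretches, spent in distinct classes. Each stretch begins when its class appears. On a stretch in class $i$,
$$\sum x_i\le\sum g_i+B(0)+X_i.$$
A new class starts with at least its parent's estimate. So the $g$'s along all stretches sum to at most the current estimate of the method's class, and this is at most $\Phi(G)$. Since $mB(0)=\varepsilon\sqrt{nm}$, after every round $t$ we have
$$\max_P\mathrm{Suc}_t(P)-t/2\le\Phi(G)+\sqrt{nm}+\sum_iX_i.\tag{10}$$

*Step 2: The growth of $\Phi$.* Initially $\Phi=0$. On $[0,1]$ we have $0\le\varphi\le3v/2$. A new class therefore raises $\Phi$ by at most $3v$: in the new maximizer, move its weight to an old class with the same estimate.

Let $D_t=\Phi(G+g)-\Phi(G)$ be the change caused by the update in round $t$, and put
$$f(p)=-\varphi''(p)=v\left(1/p+\alpha(1-\alpha)p^{\alpha-2}\right).$$
I first check that
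$$|g_i|\le p_if(p_i)/4.\tag{11}$$
If $q_i=1$ or $i$ is neglected, then $|g_i|\le1\le v/4$, which suffices. Otherwise $|g_i|\le1/(bp_i)$, and it suffices that $v\ge8(L/b)p_i^{-\alpha}$. In this case $1/p_i\le b/\lambda_J\le em^2\sqrt{n/m}$, so $p_i^{-\alpha}\le13(n/m)^{1/4}$. The required inequality follows from $2(L/b)(n/m)^{1/4}\le\sqrt{n/m}+L^2/b^2$.

Extend $\varphi$ to $[0,\infty)$ by its formula. Since $G_i+\varphi'(p_i)$ does not depend on $i$,
$$D_t\le\sum_ip_ig_i+\sum_i\sup_{w\ge0}\big[(w-p_i)g_i+\varphi(w)-\varphi(p_i)-\varphi'(p_i)(w-p_i)\big].$$
On $(0,2p_i]$ we have $f\ge f(p_i)/4$. By (11), the concave expression in brackets is nonincreasing from $w=2p_i$ onward. For $w\le2p_i$ it is at most
$$(w-p_i)g_i-f(p_i)(w-p_i)^2/8\le2g_i^2/f(p_i).$$
Evaluating $\Phi(G+g)$ at $p$ gives a lower bound on $D_t$, and hence
$$\sum_ip_ig_i\le D_t\le\sum_ip_ig_i+2\sum_i\frac{g_i^2}{f(p_i)}.\tag{12}$$
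The ratios $p_i/q_i=\max\{p_i,1/b\}$ sum to at most 2 over the consulted classes. With (8) this gives $\sum_ip_i|g_i|\le2$. By (11) and (12), $|D_t|\le3$.

If $q_i=1$ or $i$ is neglected, then $g_i^2\le1$. Otherwise $\mathbb E_tg_i^2\le1/(bp_i)$. Use the first term of $f$ in the former case and the second term in the latter. Since $\sum_ip_i^{1-\alpha}\le m^\alpha=e$,
$$\mathbb E_tD_t\le\sum_ip_ix_i+\sum_ip_i\Delta B_i+\sum_{i\text{ neglected}}p_i+\frac{2(1+2eL/b)}v.\tag{13}$$
The first sum is oMI's expected score minus $1/2$. The next two steps bound the second and third sums over the whole game, for every course of play.

*Step 3: The cost of the bonuses.* Let $\Delta Q_i$ be the integral of $\lambda^2$ over $[V_i,V_i+\Delta V_i]\cap[0,W_J]$. Since $B'=\lambda/2$ almost everywhere, Cauchy–Schwarz gives
$$\Delta B_i\le\tfrac12\lambda_J\Delta V_i+\tfrac12\sqrt{\Delta V_i\,\Delta Q_i}.$$
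For each class, the $\Delta Q_i$ sum to at most $Q$. By (8), $\sum_{t,i}p_i^2\Delta V_i\le(1+\varepsilon)n/(4b)$. A second use of Cauchy–Schwarz, together with (7), yields
$$\sum_{t,i}p_i\Delta B_i\le\sqrt{nm}+\frac12\sqrt{\frac{(1+\varepsilon)n}{4b}\,mQ}\le\sqrt{nm}+(1+O(\varepsilon))\rho.\tag{14}$$

*Step 4: The cost of neglect.* A class that is neglected at stage $j$ has $p_i<\lambda_j/(\varepsilon b)$ and $\Delta V_i\ge\varepsilon/(4\lambda_j)$. For $j<J$, this happens to a given class at most $1+4\lambda_j(W_{j+1}-W_j)/\varepsilon$ times. For $j=J$, it happens at most $n$ times. Since $\lambda_0\le L$,
$$\sum_t\sum_{i\text{ neglected}}p_i\le\frac m{\varepsilon b}\left(\sum_{j<J}\lambda_j+\frac{4Q}\varepsilon+n\lambda_J\right)\le C_\varepsilon\left(\frac{mL^2}b+\sqrt{nm}\right).\tag{15}$$

*Step 5: Summation.* We have $mL^2/b=8\rho^2/n$ and $\sqrt{nmL/b}=o(\rho)$. The choice of $v$ therefore gives
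$$3vm+\frac{2n(1+2eL/b)}v=O\left(\sqrt{nm}+\rho^2/n\right)+o(\rho).$$
Let $s_t$ be oMI's score in round $t$, and let $Z_t$ be the martingale with differences $(D_t-s_t)-\mathbb E_t(D_t-s_t)$. Combining (10) with (13)–(15), we get for all $t\le n$
$$\mathrm{Reg}_t\le(1+O(\varepsilon))\rho+C_\varepsilon\left(\sqrt{nm}+\rho^2/n\right)+\sum_iX_i+Z_t.$$
Taking expectations and using (9) proves result 2.1.

By (9) and Markov's inequality, $\sum_iX_i\le\sqrt{nm}$ except with probability $C_\varepsilon m^{-\varepsilon}$. The differences of $Z_t$ have ranges of length at most 7. By the maximal Azuma–Hoeffding inequality, $\max_tZ_t\le7\sqrt{nL}\le7\sqrt{nm}$ except with probability $m^{-2}$. This proves result 2.2. QED

The proof allows several classes to appear in one round, and it does not require different classes to make different predictions.

**5. Minimax Regret and the Threshold of Access Optimality.** The two bounds meet, and they determine the short-run regret as follows.

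> **Theorem 3** (minimax regret with bounded access).
>
> 3.1. For all $n,b\ge1$ and $m\ge2$, up to absolute constant factors,
> $$R(n,m,b)\asymp\min\left\{n,\ \sqrt{nm\left(1+\frac{\ln^2m}b\right)}\right\}.$$
>
> 3.2. If $m\to\infty$, $b=o(\ln^2m)$, and $m\ln^2m=o(bn)$, then
> $$R(n,m,b)=(1+o(1))\,\ln m\cdot\sqrt{\frac{nm}{8b}}.$$
>
> Both results hold whether or not MI is told the parents of new classes.

*Proof.* Under the assumptions of 3.2, $\sqrt{nm}=o(\rho)$ and $\rho=o(n)$. Theorems 1 and 2 eventually apply for every fixed $\varepsilon$, which proves 3.2.

For 3.1, fix $\varepsilon$ so small that theorem 1 gives regret at least $\rho/2$. Let $m_0\ge2$ be large enough for both theorems, and let $C$ be the constant $C_\varepsilon$ of theorem 1. Note that $R$ is nondecreasing in $m$.

For the upper bound, replace $m$ by $\max\{m,m_0\}$ and then $b$ by $\min\{b,m\}$. This changes the claimed order only by a constant factor. If $m>n$ or $\rho>n$, use $R\le n$. Otherwise use theorem 2.

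For the lower bound, lemma 1 suffices when $m<m_0$ or $b>\ln^2m$. In the remaining case, theorem 1 suffices when $Cm\ln^2m\le bn$. If this inequality fails, let $m'<m$ be the largest positive integer with $Cm'\ln^2m'\le bn$, so that
$$bn<C(m'+1)\ln^2(m'+1).$$
If $m'\ge m_0$ and $b\le\ln^2m'$, theorem 1 with $m'$ classes gives regret of order $n$. If $m'<m_0$, then $n$ is bounded. If $m'\ge m_0$ and $b>\ln^2m'$, then $n\le4Cm$. In the last two cases, lemma 1 gives regret of order $n$.

Finally, the lower bounds were proved with parents announced, and oMI ignores them. QED

The worlds used for these lower bounds do not depend on MI's strategy. They can therefore be concatenated into one infinite game.

> **Theorem 4** (threshold of access optimality). Let $m(n)$ and $b(n)$ be nondecreasing positive integer functions known to MI, with $b(2n)/b(n)$ bounded. The following are equivalent:
>
> 4.1. Some strategy that consults at most $b(n)$ classes in round $n$ is access optimal in every world that has at most $m(n)$ classes in round $n$, for all $n$.
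>
> 4.2. $m(n)\left(1+\dfrac{\ln^2n}{b(n)}\right)=o(n)$.
>
> Condition 4.2 is sufficient for every loss function with values in $[0,1]$. It is necessary already for binary events with the natural loss.

*Proof.* Assume 4.2, and fix $\varepsilon=1/10$. For each $N=2^r$, restart oMI on rounds $N,\dots,2N-1$. Use horizon $N$, class bound $M=\max\{m(2N),\lceil\sqrt N\rceil\}$, and budget $\min\{b(N),M\}$. Treat the existing classes as appearing in the first of these rounds. In the finitely many epochs to which theorem 2 does not apply, predict arbitrarily.

By 4.2 and the regularity of $b$, the bound of theorem 2 is $o(N)$. It fails with probability at most $C_\varepsilon2^{-\varepsilon r/2}$. By the Borel–Cantelli lemma, it almost surely holds throughout all but finitely many epochs. The total regret is at most the sum of the regrets within epochs, so $\limsup_n\mathrm{Reg}_n/n\le0$.

Now suppose that 4.2 fails. Then there are $\gamma>0$ and infinitely many $N$ with
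$$m(N)\left(1+\frac{\ln^2N}{b(N)}\right)\ge\gamma N.$$
For large such $N$ we have $\lfloor m(N)/2\rfloor\ge\sqrt N$. Result 3.1 of theorem 3 and the regularity of $b$ then give a constant $\gamma'>0$ and a world that forces expected regret at least $\gamma'N$ in $N$ rounds, using at most $\lfloor m(N)/2\rfloor$ classes, against $b(2N)$ consultations per round.

Choose a sequence $N_1<N_2<\cdots$ of these values with $N_r\ge2rN_{r-1}$ and $m(N_r)\ge2m(N_{r-1})$. In rounds $N_r+1,\dots,2N_r$, run the corresponding world on one existing class and its new descendants. All other classes predict 0, so consulting them gives no information. Outside these windows, the event and all predictions of the classes are 0. By induction, there are at most $m(N_r)$ classes at the end of window $r$, so the growth bound is respected.

When window $r$ opens, its starting class trails MI by at most $2N_{r-1}$. Hence
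$$\mathbb E\,\frac{\mathrm{Reg}_{2N_r}}{2N_r}\ge\frac{\gamma'}2-o(1).$$
Regret rates are bounded, so the reverse Fatou lemma gives $\mathbb E\limsup_n\mathrm{Reg}_n/n\ge\gamma'/2$. Thus no strategy is access optimal in this world. QED

For constant $b$, condition 4.2 reads $m(n)=o(n/\ln^2n)$. A pool with about $n/\ln n$ classes, for example, is covered by Schurz's theorem. Yet no agent with a fixed number of consultations can be optimal for all such pools.

Among the budgets covered by theorem 4, condition 4.2 holds for every sublinear $m(n)$ exactly when $\liminf_n b(n)/\ln^2n>0$. Sufficiency is immediate. For necessity, choose $N_r\to\infty$ with $b(N_r)/\ln^2N_r\to0$. Let $m(n)$ be the largest of 1 and the numbers $\lceil N_rb(N_r)/\ln^2N_r\rceil$ with $N_r\le n$. This function is sublinear and violates 4.2.

**6. Conclusion and Outlook.** The question was how far the assumption of unlimited monitoring in Schurz's theorem on infinite pools can be weakened. For an agent who knows the growth bound, is notified of new classes, and randomizes privately, the answer has three parts.

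1. One consultation per round suffices for access optimality if the number of classes is $o(n/\ln^2n)$. No constant number of consultations improves this threshold.

2. Among regularly growing budgets, order $\ln^2n$ consultations are necessary and sufficient to recover the entire sublinear range.

3. The minimax regret is determined up to constant factors for all $n$, $b$, and $m\ge2$. Its leading constant is $1/\sqrt8$ when $m\to\infty$, $b=o(\ln^2m)$, and the regret rate tends to zero.

The budget studied here limits consultations and does not limit memory, since oMI stores two numbers for each class. It remains open what a bound on memory would add. Also open are the leading constant when $b$ has order $\ln^2m$ and the exact long-run regret at the critical growth rate.
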